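# Predicting like the best pruning of a decision tree in all binary games at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Takimoto, Maruoka and Vovk showed that on-line dynamic programming competes with every pruning $\mathcal P$ of a decision tree at a penalty of $|\mathcal P|\ln2$. Their algorithm must be given the loss function, the learning rate and the labels. For binary outcomes, we give a deterministic algorithm that is told only the tree and which nodes share a label. It outputs one probability per trial. The responses to these probabilities satisfy their bound in all games with the standard regularity properties, and for all learning rates, with an additional penalty $O(k\ln T)$ for $k$ labels and $T$ trials. The coefficient $\ln2$ is optimal, and so is the order $k\ln T$ when $T\ge k^4$. The time per trial is linear in the path length and, for fixed $k$, quasi-polynomial in $T$. A second version spends polylogarithmic time per node of the path, with penalty $2|\mathcal P|\ln2$ plus a logarithmic term for each leaf.

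## 1 Introduction

A decision tree grown to fit its training data usually predicts better after some subtrees have been cut off. Which subtrees should go depends on how errors are charged. When one tree serves many users with different losses, one would like to publish a single probability for each instance and let every user act on it.

For one known loss function, the on-line problem is well understood. Helmbold and Schapire [9] treated the absolute loss, building on context tree weighting [20]. Takimoto, Maruoka and Vovk [16] treated general games. In the notation of Section 2, their main theorem gives time $O(|x_t|)$ per trial, for linearly computable substitution functions, and loss at most

$$c(\beta)\Big(L_{\mathcal P}+\frac{B(\mathcal P)}{\ln(1/\beta)}\Big) \tag{1}$$

for every pruning $\mathcal P$, with the *penalty* $B(\mathcal P)=|\mathcal P|\ln2$. Later algorithms learn the labels [17] or need no learning rate [12], but they still update their weights with the given loss.

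Other work deals with many losses at once. Chernov and Vovk [3] handle $M$ mixable proper losses at an extra penalty $\ln M$. U-calibration [10] treats infinite classes of losses against the best constant, with logarithmic or nearly minimax regret in [13, 5, 21]. Calibeating competes with relabelings of a given partition, for one loss [1] or a family of losses [4]. Omniprediction [7] allows a general class $\mathcal H$ of rules. Okoroafor, Kleinberg and Kim [14] obtain regret $\tilde O(\sqrt{T\ln|\mathcal H|})$, and Liu, Luo and Ratliff [11] study the class of all mixable proper losses. For that class, no uniform bound in terms of $|\mathcal H|$ and $T$ can be logarithmic, since two rules can already force regret $\Omega(T^{1/3})$ (Section 5).

In this paper, we show that for binary outcomes one sequence of forecasts gives (1) in every game of Section 2 and for every $\beta$, with

$$B(\mathcal P)=|\mathcal P|\ln2+O(k\ln T).$$

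The logarithm is paid once per label. A classification tree with two labels thus keeps the penalty of [16] up to an additive $O(\ln T)$, however large the pruning is. This algorithm takes time $|x_t|\,2^{O(k\log^2t)}$ at trial $t$. A version with time $O(|x_t|\log^7t)$ doubles the first term and pays the logarithm once per leaf. In one game named in advance, either version can also attain the penalty $|\mathcal P|\ln2+\varepsilon$. Unlike [16], we do not treat larger outcome spaces, and our absolute constants are large.

The algorithm follows the recursion of [16], but each node passes to its parent a rule for correcting the forecast that is about to be made. At the root we choose a forecast that needs almost no correction, as in defensive forecasting [2, 3]. The main new step is Theorem 1. It shows that, on $n$ trials, one mixture of correction rules accounts within $O(\ln n)$ for the regret to every constant in every game.

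## 2 Preliminaries

Let $\mathcal T$ be a finite rooted tree with root $\mathrm R$. An instance $x$ determines a root-to-leaf path, $\mathrm{path}(x)$, with $|x|$ nodes. A *pruning* $\mathcal P$ arises by turning some internal nodes into leaves, and $\mathrm{leaf}_{\mathcal P}(x)$ is its leaf on $\mathrm{path}(x)$. As in [16], $|\mathcal P|$ counts the nodes of $\mathcal P$ that are not leaves of $\mathcal T$.

A *game* has outcomes $\{0,1\}$, a prediction space $\hat Y$ and a loss $\lambda:\{0,1\}\times\hat Y\to[0,\infty]$. We make the standard assumptions [18] that $\hat Y$ is compact, $\lambda$ is continuous, and some prediction has finite loss on both outcomes.

Each node has one of $k$ *colours*. A *labeling* $V$ maps nodes to $\hat Y$ and gives equal labels to nodes of equal colour. A tree with $k$ distinct labels can simply be coloured by its labels. Let $k(\mathcal P)$ be the number of colours on the leaves of $\mathcal P$. On trials $(x_1,y_1),\dots,(x_T,y_T)$, put

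$$L_{\mathcal P}=\sum_t\lambda\big(y_t,V(\mathrm{leaf}_{\mathcal P}(x_t))\big).$$

Let $0<\beta<1$ and $\eta=\ln(1/\beta)$. A *$\beta$-mixture* is a function $r(y)=\log_\beta\sum_iv_i\beta^{\lambda(y,\gamma_i)}$, where $\gamma_i\in\hat Y$ and $(v_i)$ is a finite probability vector. The *mixability curve* $c(\beta)$ is the least constant for which some *substitution function* $\Sigma_\beta$ satisfies

$$\lambda(y,\Sigma_\beta(r))\le c(\beta)\,r(y) \tag{2}$$

for all $\beta$-mixtures $r$ and both $y$. We consider only $\beta$ with $c(\beta)<\infty$.

A *forecaster* knows the coloured tree, but not the game, $\beta$ or $V$. After seeing $x_t$, it announces a probability for $y_t$, which we describe by its log-odds $z_t$. Write

$$\sigma(z)=\frac1{1+e^{-z}},\qquad p_z(1)=\sigma(z),\qquad p_z(0)=1-\sigma(z),\qquad h(y,z)=-\ln p_z(y).$$

We shall use $\partial_zh=\sigma(z)-y$ and $|(\ln\sigma')'|\le1$.

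The points $(\beta^{r(0)},\beta^{r(1)})$ of the $\beta$-mixtures form a compact convex set. By strict concavity of the logarithm, a unique $\beta$-mixture $r_z$ minimizes the expected loss under $p_z$. The *response* to $z$ is the prediction $\Sigma_\beta(r_z)$. It depends on neither the tree nor the history. For a proper loss with $c(\beta)=1$, we have $r_z=\lambda(\cdot,\sigma(z))$, so the announced probability is itself the response. The forecaster's loss in a game is the total loss of the responses.

The next lemma collects known facts about mixable losses [3, 8, 15] in the form we need.

**Lemma 1** *Put $\ell(y,z)=\eta\,r_z(y)$.*

*(i) Every $\beta$-mixture $r$ satisfies $\sum_yp_z(y)e^{\ell(y,z)-\eta r(y)}\le1$.*

*(ii) There is a measurable $\omega:\mathbb R\to[0,1]$ such that $\ell(y,z)-\ell(y,\zeta)=\int_\zeta^z(\sigma(s)-y)\omega(s)\,ds$ for all $y,z,\zeta$.*

*(iii) For every $\gamma\in\hat Y$ and every finite outcome sequence, $\inf_\zeta\sum_t\ell(y_t,\zeta)\le\eta\sum_t\lambda(y_t,\gamma)$.*

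*Proof.* Part (i) is the first-order condition for maximizing $\sum_yp_z(y)\ln u_y$ over the convex set above.

For (ii), let $z>\zeta$, $A_0=\ell(0,z)-\ell(0,\zeta)$ and $A_1=\ell(1,\zeta)-\ell(1,z)$. The optimality of $r_z$ and $r_\zeta$ gives $e^\zeta A_1\le A_0\le e^zA_1$. Hence both numbers vanish, or both are positive and $A_0/(A_0+A_1)\in[\sigma(\zeta),\sigma(z)]$. Part (i) gives

$$e^{A_0}-1\le e^z(1-e^{-A_1}),\qquad e^\zeta(e^{A_1}-1)\le1-e^{-A_0}.$$

Multiplying these yields $A_0+A_1\le z-\zeta$. So both functions $\ell(y,\cdot)$ are Lipschitz, and (ii) holds with $\omega$ the derivative of $\ell(0,\cdot)-\ell(1,\cdot)$.

For (iii), if both outcomes occur, let $\sigma(\zeta)$ be the frequency of ones. If only $y$ occurs, (i) gives $\ell(y,\zeta)\le\eta\lambda(y,\gamma)-\ln p_\zeta(y)$, and we let $p_\zeta(y)\to1$. ∎

Constants in $O(\cdot)$ are absolute. In time bounds, real arithmetic, $\exp$ and $\ln$ have unit cost, and $\log t$ means $\ln(1+t)$.

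## 3 Aggregating correctors

A *corrector* is a positive function $K(y|z)$, continuous in $z$, with $K(0|z)+K(1|z)\le1$. It proposes a replacement for $p_z$, like a second-guessing expert of [2]. We first recall the basic step of defensive forecasting.

**Lemma 2** *Let $q$ be a corrector such that both functions $\ln q(y|\cdot)$ are $\Lambda$-Lipschitz, where $\Lambda\ge1$. For $0<\varepsilon\le1/2$, one can find $z$ with $q(y|z)\le e^\varepsilon p_z(y)$ for both $y$, using $O(\ln(\Lambda/\varepsilon))$ evaluations of $q$.*

*Proof.* Put $\phi(z)=\ln(q(1|z)/q(0|z))$, so that $q(y|z)\le p_{\phi(z)}(y)$. Let $A=\ln(1/\varepsilon)$. If $\phi(-A)\le-A$, take $z=-A$. Then $q(1|z)\le p_z(1)$ and $q(0|z)\le1=(1+\varepsilon)p_z(0)$. The case $\phi(A)\ge A$ is symmetric. Otherwise $\phi(z)-z$ changes sign on $[-A,A]$, and bisection finds $z$ with $|\phi(z)-z|\le\varepsilon$. This suffices because $\ln p_z(y)$ is 1-Lipschitz. ∎

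We want correctors whose gain in log loss dominates the regret in any game; compare the qualitative result of [19]. Subtracting $\int_\zeta^z\omega$ from $z$ would do, but there are too many functions $\omega$. We shall see that whenever $\omega$ oscillates, this correction gains strictly more than is needed. The surplus pays for rounding the correction at random, more and more coarsely as $z$ grows. The use of unbiased rounding is in the spirit of Maurey's empirical method.

Fix $d\in\{4,8,16,\dots\}$, and put $n=2^d$ and $N=2dn$. The points $s_i=-d+i/n$ cut $[-d,d]$ into *cells* $[s_{i-1},s_i]$, $1\le i\le N$. A *walk* is a sequence $W_0=0,W_1,\dots,W_N$ with increments in $\{0,1\}$. Cell $i$ is *heavy* if $W_i>W_{i-1}$, and *light* otherwise. Let $\hat\omega$ be the indicator of the heavy cells, and put $\hat W(z)=\int_{-d}^z\hat\omega$.

Consider all ways of splitting cells $1,\dots,i$ into three consecutive parts, where the first has at least $\mu$ heavy cells, the second has $\nu$ cells, and the third has at least $\mu$ light cells. Let $D(i)$ be the largest possible value of $\mu\min(\nu,n)$. It is nondecreasing in $i$, and $D(0)=0$.

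**Lemma 3** *Let $s_i\le z\le d$ and $\xi=z-\hat W(z)$. For both $y$,*

$$h(y,z)-h(y,\xi)-\int_{-d}^z(\sigma-y)\hat\omega\ \ge\ (1-e^{-1})\,\sigma'(\xi)\,\frac{D(i)}{n^2}.$$

*Proof.* The left side is $\int_{-d}^z(\sigma-y)(1_{[\xi,z]}-\hat\omega)$. The second factor has integral zero, so we may replace $y$ by $\sigma(\xi)$. We obtain

$$\int_{-d}^\xi(\sigma(\xi)-\sigma)\,\hat\omega+\int_\xi^z(\sigma-\sigma(\xi))(1-\hat\omega),$$

where both integrands are nonnegative.

Take a splitting that attains $D(i)$, with second part $[s,s']$. If $\xi\ge s$, the first integral is at least $(\mu/n)(\sigma(\xi)-\sigma(s))$. If $\xi\le s'$, the second is at least $(\mu/n)(\sigma(s')-\sigma(\xi))$. So the sum is at least $(\mu/n)\int_I\sigma'$, where $I$ is the smallest interval containing $\xi,s,s'$. Finally,

$$\int_I\sigma'\ge\sigma'(\xi)\int_Ie^{-|u-\xi|}\,du\ge\sigma'(\xi)(1-e^{-|I|})\ge\sigma'(\xi)(1-e^{-1})\min(1,\nu/n).\quad∎$$

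Next we define weights on roundings by a Markov chain on the indices $0,\dots,N$. A state consists of:

- a mode, *flat* or *steep*;
- a power of two $g$ with $1\le g\le n/8$;
- a multiple $v$ of $2g$ in $[0,2N]$;
- a power of two $m$ with $2g\le m\le4N$.

The output at index $i$ is $b_i=v$ in flat mode and $b_i=i-v$ in steep mode. At each step, the chain keeps its state with weight $1-1/m$ and starts a new *piece* with weight $1/m$. The new state is then chosen as follows:

- either mode, with weight $1/2$;
- any $g'\ge g$, with weight $g/(2g')$;
- any $m'\ge2g'$, with weight $g'/m'$;
- any $v'$ for which $|b_i-b_{i-1}|\le4g'$, with weight $1/5$.

There are at most five such $v'$. The first piece is chosen by the same rule with $g=1$ and $b_{-1}=0$. Let $\pi$ be the product of the weights along a trajectory. Its total mass is at most 1.

The *restricted chain* keeps only the flat states with $v\le14g$ or $g=n/8$. It has $O(d^2)$ states, and its transition weights do not depend on $i$.

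**Lemma 4** *For every walk there is a distribution $Q\le2^{O(d)}\pi$ on trajectories with at most $28d$ pieces, under which*

$$\mathbf E\,b_i=W_i,\qquad|b_i-W_i|\le n/4,\qquad b_i=0\text{ whenever }W_i=0,$$

*and $\operatorname{Var}b_i\le\max\{1,D(i-1)/2\}$ for $i\ge1$. If no two adjacent cells are heavy, $Q$ is supported on the restricted chain.*

*Proof.* **Blocks.** Put $a_0=0$. Given $a_j<N$, let $g_j$ be the largest power of two with

$$g_j\le n/8,\qquad g_j^2\le\max\{1,D(a_j)/2\}.$$

Block $j$ consists of cells $a_j+1,\dots,a_{j+1}$. It ends as soon as it contains at least $g_j$ heavy and $g_j$ light cells, or else at $N$. Let $J$ be the last block, and put $\Delta_j=a_{j+1}-a_j$. The $g_j$ are nondecreasing, and $\Delta_j\ge2g_j$ for $j<J$. By the definition of $D$,

$$D(a_{j+1})\ge g_i\min(n,\,a_j-a_{i+1})\qquad(i<j<J). \tag{3}$$

Taking $j=i+5$ gives $D(a_{i+6})\ge8g_i^2$, so $g_{i+6}\ge\min(2g_i,n/8)$. Hence each value below $n/8$ is taken by at most six of the $g_j$. At most $8d+1$ blocks have $g_j=n/8$. Thus $J+1\le14d$.

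For $1\le j\le J-2$, apply (3) to blocks $j-1$ and $j+1$. If $g_{j+2}<n/8$, its maximality gives $D(a_{j+2})<8g_{j+2}^2$, and so

$$\min(n,\Delta_j)\le8g_{j+2}^2/g_{j-1}.$$

This also holds if $g_{j+2}=n/8$, since the right side is then at least $n$. As $\Delta_j\le\min(n,\Delta_j)e^{\Delta_j/n}$, we get $1+\Delta_j/g_j\le9(g_{j+2}/g_{j-1})^2e^{\Delta_j/n}$. The ratios telescope, and at most three blocks remain. Therefore

$$\prod_{j=0}^J(1+\Delta_j/g_j)\le9^Jn^6e^{2d}(1+N)^3=2^{O(d)}. \tag{4}$$

**Rounding.** Take independent uniform variables $U_j\in\{0,\dots,2g_j-1\}$ and $U'_j\in\{1,\dots,g_j\}$. For an integer $u$, put

$$[u]_j=2g_j\left\lfloor\frac{u+U_j}{2g_j}\right\rfloor .$$

This has mean $u$ and variance at most $g_j^2$, and it differs from $u$ by less than $2g_j$.

If block $j$ has at most $g_j$ heavy cells, use the flat rounding $b_i^j=[W_i]_j$. Otherwise it has at most $g_j$ light cells, and we use the steep rounding $b_i^j=i-[i-W_i]_j$. Define switching times by $\tau_0=0$, $\tau_{j+1}=a_{j+1}+U'_j$ for $j<J$, and $\tau_{J+1}=\infty$. They are increasing. Put $b_i=b_i^j$ for $\tau_j\le i<\tau_{j+1}$.

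The switching times are independent of the $U_j$, and a block $j\ge1$ is used only at indices $i>a_j$. This gives the stated mean, error and variance. Also $b_0=0$. If $i\ge1$ and $W_i=0$, then block 0 is flat and $i<\tau_1$, so $b_i=0$.

Block $j$ is used only at indices in $[a_j,a_{j+1}+g_j-1]$. There the rounded quantity increases by less than $2g_j$, so its rounding jumps at most once. Hence block $j$ contributes at most two pieces. Give them $g=g_j$ and $m=m_j$, the least power of two that is at least $\Delta_j+g_j$. Then $2\le m_j/g_j\le2(1+\Delta_j/g_j)$. At the start of such a piece, $|b_i-b_{i-1}|\le4g_j$. We have thus defined a random trajectory of the chain. Let $Q$ be its law.

**Comparison of weights.** Fix a trajectory $\theta$ in the support of $Q$, together with an assignment of its pieces to blocks that can occur. A piece from block $j$ survives its length with weight at least $(1-1/m_j)^{m_j}\ge1/4$. The factors $g/g'$ telescope to at least $1/n$. Hence

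$$\pi(\theta)\ge\frac1n\prod_{\text{pieces}}\frac{g}{80m^2}.$$

There are at most $2^{28d}$ ways to assign the pieces of $\theta$ to blocks. Given any one of them, the end of each piece except the last determines one of our independent variables. A jump within block $j$ determines $U_j$, and a switch out of block $j$ determines $U'_j$. Different pieces determine different variables. So

$$Q(\theta)\le2^{28d}\,n\prod_{\text{pieces}}\frac1g.$$

By (4), $Q(\theta)/\pi(\theta)\le n^2\,160^{28d}\prod_j(m_j/g_j)^4=2^{O(d)}$.

**The restricted case.** Suppose that no two adjacent cells are heavy. Then block $j$ ends before it acquires $g_j+1$ heavy cells, so all blocks are flat. If $g_j<n/8$, then $W_i\le g_j+\sum_{j'\le j}g_{j'}\le13g_j$ wherever block $j$ is used. Hence $v\le14g_j$. ∎

For a trajectory, let $b(z)$ interpolate linearly the values $b(s_i)=b_i/n$. Let $\bar z$ be the point of $[-d,d]$ nearest to $z$. Call a pair of trajectories *admissible* if $b(z)b'(-z)\ge0$ on $[-d,d]$, and associate with it

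$$K(y|z)=\frac{p_{\bar z-b(\bar z)}(y)\;p_{\bar z+b'(-\bar z)}(y)}{p_{\bar z}(y)}. \tag{5}$$

This is a corrector. Indeed, let $q,q'$ be the two probabilities of outcome 1 in the numerator, and $p$ the one in the denominator. Then

$$\sum_yK(y|z)=1+\frac{(q-p)(q'-p)}{p(1-p)}\le1.$$

Since $b$ and $b'$ have slopes at most $n/2$ in absolute value, $\ln K(y|\cdot)$ is $(n+3)$-Lipschitz.

Let $\Pi_d$ be $\pi\times\pi$ normalized on the admissible pairs of trajectories with at most $28d$ pieces each. Its support has size $2^{O(d^2)}$. Let $\Pi'_d$ be $\pi\times\pi$ normalized on all pairs from the restricted chain. These pairs are admissible because their outputs are nonnegative. Both normalizations can only increase weights.

**Theorem 1** *For every measurable $\omega:\mathbb R\to[0,1]$, every $\zeta\in\mathbb R$ and every sequence of at most $2^d$ pairs $(z_t,y_t)$,*

$$\sum_t\int_\zeta^{z_t}(\sigma-y_t)\,\omega\ \le\ \ln\mathbf E_{K\sim\Pi_d}\prod_t\frac{K(y_t|z_t)}{p_{z_t}(y_t)}+O(d).$$

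*If $\omega\le1/2$, the same holds with $\Pi'_d$.*

*Proof.* Put $\omega^+=\omega1_{(\zeta,\infty)}$ and $\omega^-=\omega1_{(-\infty,\zeta)}$. Apply Lemma 4 to the walk $W_i=\lfloor n\int_{-d}^{s_i}\omega^+\rfloor$. If $\omega\le1/2$, this walk has no two adjacent heavy cells. Since $W_i=0$ whenever $s_{i-1}<\zeta$, we have $b(z)=0$ for $z\le\zeta$.

Let $z\in[s_i,s_{i+1}]$ and $\xi=z-\hat W(z)$. Then $b(z)$ has mean $\hat W(z)$, lies within $1/4$ of it, and has variance at most $(1+D(i)/2)/n^2$. Taylor's formula gives

$$\mathbf E\,h(y,z-b(z))\le h(y,\xi)+\frac{e^{1/4}}2\,\sigma'(\xi)\,\frac{1+D(i)/2}{n^2}.$$

As $e^{1/4}/4<1-e^{-1}$, the surplus of Lemma 3 covers the term containing $D(i)$. The primitives of $\omega^+$ and $\hat\omega$ from $-d$ differ by at most $2/n$. Integrating by parts, replacing $\hat\omega$ by $\omega^+$ in Lemma 3 therefore costs at most $4/n$. Hence, for $|z|\le d$,

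$$\int_{-d}^z(\sigma-y)\,\omega^+\le\mathbf E\big[h(y,z)-h(y,z-b(z))\big]+5/n. \tag{6}$$

The reflection $(z,y)\mapsto(-z,1-y)$ gives an independent $b'$, with $b'(-z)=0$ for $z\ge\zeta$, such that

$$\int_z^d(y-\sigma)\,\omega^-\le\mathbf E\big[h(y,z)-h(y,z+b'(-z))\big]+5/n. \tag{7}$$

The pair $(b,b')$ is admissible, since $b(z)b'(-z)=0$.

For arbitrary $z$, we have

$$\int_\zeta^z(\sigma-y)\omega=\int_{-\infty}^{\bar z}(\sigma-y)\omega^++\int_{\bar z}^\infty(y-\sigma)\omega^-+\int_{\bar z}^z(\sigma-y)\omega .$$

Note that $\int_{-\infty}^{-d}\sigma=\int_d^\infty(1-\sigma)\le1/n$. So cutting the first two integrals off at $-d$ and $d$ costs at most $1/n$ each, and the third is at most $h(y,z)-h(y,\bar z)+1/n$. By (5), (6) and (7),

$$\int_\zeta^z(\sigma-y)\,\omega\le\mathbf E\ln\frac{K(y|z)}{p_z(y)}+\frac{13}n .$$

The law of $K$ does not depend on $(z,y)$. It is at most $2^{O(d)}\Pi_d$, and at most $2^{O(d)}\Pi'_d$ when $\omega\le1/2$. Summing over $t$ and applying Jensen's inequality completes the proof. ∎

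## 4 A game-independent algorithm based on dynamic programming

For each colour, consider the trials whose path contains that colour. Cut them into *epochs* of lengths $2^d$, for $d=4,8,16,\dots$. After $s\ge1$ such trials, the values $d$ of the epochs begun sum to $O(\ln(1+s))$, and the current length is at most $\max(16,s^2)$.

An *assignment* $\alpha$ chooses a corrector for every colour and epoch. We weight assignments by drawing these correctors independently from the corresponding $\Pi_d$. At any trial, only finitely many of the choices matter.

For a fixed $\alpha$, we run the recursion of [20, 16] with correctors in place of labels. Each node $u$ has a weight $w_{u\perp}$, and each internal node a second weight $w_{u\downarrow}$. All weights start at 1. Let $K_u$ be the current corrector of the colour of $u$. At a leaf of $\mathcal T$, put $M_u=w_{u\perp}$ and $q_u=K_u$. At an internal node, put $M_u=(w_{u\perp}+w_{u\downarrow})/2$. If the path continues from $u$ to $v$, put

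$$q_u=\frac{w_{u\perp}K_u+w_{u\downarrow}q_v}{w_{u\perp}+w_{u\downarrow}}. \tag{8}$$

Finally we average over assignments:

$$S=\mathbf E_\alpha M_{\mathrm R},\qquad q=\mathbf E_\alpha[M_{\mathrm R}\,q_{\mathrm R}]/S. \tag{9}$$

Thus $q$ is a convex combination of correctors of the form (5), and $\ln q(y|\cdot)$ is $O(t^2)$-Lipschitz. The resulting algorithm, UDP, is shown in Figure 1.

```
begin
    set all weights to 1;
    for t := 1, 2, ... do begin
        receive x_t;
        define q by (8) and (9);
        find z_t by Lemma 2 with accuracy 1/(t(t+1));
        output z_t;
        receive y_t;
        p := p_{z_t}(y_t);
        for each assignment and each u ∈ path(x_t) do begin
            w_{u⊥} := w_{u⊥} K_u(y_t|z_t)/p;
            if u has a child v ∈ path(x_t) then
                w_{u↓} := w_{u↓} q_v(y_t|z_t)/p;
        end
    end
end.
```

Figure 1: Algorithm UDP. The functions $q_v$ are those defined before the update.

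**The loss.** By induction, $w_{u\downarrow}$ is the product of $M_v$ over the children $v$ of $u$, and a trial multiplies each $M_u$ on its path by $q_u(y_t|z_t)/p_{z_t}(y_t)$. So it multiplies $S$ by $q(y_t|z_t)/p_{z_t}(y_t)$. The accuracies sum to at most 1, and hence $S\le e$ at all times. Expanding the recursion gives

$$M_{\mathrm R}=\sum_{\mathcal P}2^{-|\mathcal P|}\prod_{l\text{ leaf of }\mathcal P}w_{l\perp}. \tag{10}$$

Fix $\mathcal P$, and let $\kappa(t)$ be the colour of $\mathrm{leaf}_{\mathcal P}(x_t)$. Let $I(\kappa,d)$ consist of the trials $t$ in epoch $d$ of colour $\kappa$ for which $\kappa(t)=\kappa$. By (10) and independence,

$$e\ge S\ge2^{-|\mathcal P|}\prod_{\kappa,d}\ \mathbf E_{K\sim\Pi_d}\prod_{t\in I(\kappa,d)}\frac{K(y_t|z_t)}{p_{z_t}(y_t)}. \tag{11}$$

Now take any game, any $\beta$ and any real numbers $\zeta_\kappa$. Apply Lemma 1(ii) and Theorem 1 to each nonempty $I(\kappa,d)$. For $T\ge1$, this gives

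$$\sum_t\ell(y_t,z_t)\le\sum_t\ell(y_t,\zeta_{\kappa(t)})+|\mathcal P|\ln2+O\big(k(\mathcal P)\ln(1+T)\big). \tag{12}$$

By Lemma 1(iii), the infimum of the sum on the right is at most $\eta L_{\mathcal P}$ for every labeling. Inequality (2) then turns (12) into a bound of the form (1).

**The time.** At trial $t$, there are $2^{O(k\log^2t)}$ relevant assignments. Each node stores its weights in a table indexed by the choices made up to its last visit, and expands the table when it is next visited. Lemma 2 evaluates $q$ at $O(\log t)$ points. So a trial takes time $|x_t|\,2^{O(k\log^2t)}$.

**A fast version.** Let FDP be the same algorithm with a separate colour for every node and with $\Pi'_d$ in place of $\Pi_d$. Inequality (11) holds with $\Pi'_d$. We apply Theorem 1 to $\omega/2$ and multiply by 2. This gives (12) with the last two terms replaced by $2|\mathcal P|\ln2+O(\sum_l\ln(1+T_l))$, where $T_l$ counts the trials reaching the leaf $l$ of $\mathcal P$.

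The weights $w_{u\perp}$ of different nodes are now independent under $\alpha$, and (10) is multilinear in them, both before and after any possible update. So (9) is computed by a single copy of the recursion, in which node $u$ uses the corrector $\mathbf E[w_{u\perp}K_u]/\mathbf E[w_{u\perp}]$. Completed epochs cancel in this ratio. By (5), it equals $p_{\bar z}(y)$ times two ratios of sums over the restricted chain, one for $b$ and one for $b'$.

Consider the sum for $b$; the other is symmetric. A trial contributes the factor $p_{\bar z-b(\bar z)}(y)/p_{\bar z}(y)$. This depends only on the states at the two ends of a cell containing $\bar z$, so we multiply it entrywise into that cell's transition matrix. The sum is obtained from the product of the $N$ transition matrices, each of dimension $O(d^2)$.

We store the partial products in a complete binary tree of height $O(d)$. At the start of an epoch, all matrices on a level are equal. We keep one per level and create the others only when they change. Initialization and updating each take $O(d)$ matrix products, or time $O(d^7)$. An evaluation at a trial value of $z$ takes $O(d)$ matrix-vector products, or time $O(d^5)$. Hence FDP takes time $O(|x_t|\log^7t)$.

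**A named game.** Suppose that one game, with its $\beta$ and its labeling, is named in advance, and let $0<\varepsilon\le1$. The algorithm of [16, Section 4] computes in time $O(|x_t|)$ a $\beta$-mixture $r^t$ such that

$$\eta\sum_tr^t(y_t)\le\eta L_{\mathcal P}+|\mathcal P|\ln2$$

for all $\mathcal P$. In this game, put $K^\circ(y|z)=p_z(y)e^{\ell(y,z)-\eta r^t(y)}$. By Lemma 1, its two values sum to at most 1, and each is either identically zero or has a 1-Lipschitz logarithm. Let $S^\circ$ be the product of $K^\circ(y_t|z_t)/p_{z_t}(y_t)$ over past trials. If it ever vanishes, all prunings have infinite loss in this game, and we drop it.

Put $\delta=1-e^{-\varepsilon/2}$. We apply Lemma 2, with accuracy $\varepsilon/(2t(t+1))$, to the average of $K^\circ$ and $q$ with weights proportional to $(1-\delta)S^\circ$ and $\delta S$. Then $(1-\delta)S^\circ+\delta S\le e^{\varepsilon/2}$ at all times. Hence $\ln S^\circ\le\varepsilon$, that is,

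$$\sum_t\ell(y_t,z_t)\le\eta\sum_tr^t(y_t)+\varepsilon$$

in the named game. Also $\ln S=O(\ln(2/\varepsilon))$, which replaces $S\le e$ in (11). We have proved the following.

**Theorem 2 (Main)** *Let the outcomes be binary. There is an absolute constant $C$ with the following property. For every coloured tree and every sequence of $T\ge1$ trials, the deterministic forecasters UDP and FDP have loss at most*

$$c(\beta)\min_{\mathcal P}\Big(L_{\mathcal P}+\frac{B(\mathcal P)}{\ln(1/\beta)}\Big)$$

*simultaneously for all games of Section 2, all $\beta$ with $c(\beta)<\infty$, and all labelings, where $B$ is as follows.*

*(a) For UDP, which takes time $|x_t|\,2^{O(k\log^2t)}$ at trial $t$,*

$$B(\mathcal P)=|\mathcal P|\ln2+C\,k(\mathcal P)\ln(1+T).$$

*(b) For FDP, which takes time $O(|x_t|\log^7t)$ and allows every node its own label,*

$$B(\mathcal P)=2|\mathcal P|\ln2+C\sum_{l\text{ leaf of }\mathcal P}\ln(1+T_l).$$

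*(c) If one game, $\beta$ and labeling are named in advance and $0<\varepsilon\le1$, either forecaster can be modified to have $B(\mathcal P)=|\mathcal P|\ln2+\varepsilon$ for them. All other penalties grow by at most $C\ln(2/\varepsilon)$. For fixed $\varepsilon$, the time bounds are unchanged, apart from $O(\log t)$ computations of $r_z$ in the named game.*

## 5 Lower bounds

Each term in Theorem 2(a) is necessary, even when the forecaster knows the labels. We use proper losses with $\hat Y=[0,1]$ and $c(1/e)=1$. For these, (1) at $\beta=1/e$ says that the regret of the announced probabilities to $\mathcal P$ is at most $B(\mathcal P)$.

**Theorem 3** *(i) For every odd $T$, there is a tree with two labels on which every forecaster has, for some sequence of $T$ trials and some $\mathcal P$ with $|\mathcal P|=T$, log-loss regret at least $|\mathcal P|\ln2-2\ln(1+T)$.*

*(ii) For every $k$, there is a labeled tree with two prunings satisfying $|\mathcal P|=k+1$ and $k(\mathcal P)=k$, such that the following holds. For every multiple $T$ of $k$ and every forecaster, there are a sequence of $T$ trials and a proper loss with $c(1/e)=1$ for which the regret to one of the two prunings is at least*

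$$\frac{3k}{64}\ln\Big(1+\frac T{30k^3}\Big).$$

*Proof.* (i) Let $T=2m+1$, and take the complete binary tree of depth $m+1$. Label right children 1 and all other nodes 0. Keep a queue, initially containing the root. At each trial, remove a node $u$ and present the instance that passes through $u$ and then only through nodes labeled $1-V(u)$. If the outcome differs from $V(u)$, add the children of $u$ to the queue.

Let the outcomes be the predictions of a pruning with $m$ internal nodes. The process lasts $T$ trials, the pruning has loss zero, and the outcomes determine the pruning. The number of these prunings is

$$\frac1{m+1}\binom{2m}m\ge\frac{2^T}{(1+T)^2}.$$

The probabilities that the forecaster gives to the corresponding outcome sequences sum to at most 1. The least of them gives the claim.

(ii) Cut $[1/4,3/4]$ into $k$ equal intervals $[a_j,b_j]$. Give the root $k$ children labeled $a_j$, and give the $j$th child a single child labeled $b_j$. The two prunings stop at depths 1 and 2.

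For measurable $0\le w\le1$, the loss

$$\lambda_w(y,p)=\int_y^p(\theta-y)w(\theta)\,d\theta$$

is proper. The curve $p\mapsto(e^{-\lambda_w(0,p)},e^{-\lambda_w(1,p)})$ has slope $-\frac{1-p}p\,e^{\lambda_w(0,p)-\lambda_w(1,p)}$. Its absolute value decreases in $p$, because $w(p)<1/(p(1-p))$. So the curve is concave, and the loss is mixable at $\beta=1/e$.

Draw $\mu_j\in[a_j,b_j]$ independently with density $4k\sin^2(2\pi k(\mu-a_j))$, whose Fisher information is $16\pi^2k^2$. Visit the branches in turn, giving branch $j$ a total of $T/k$ independent outcomes with mean $\mu_j$.

Let $w^+$ and $w^-$ be the indicators of $\bigcup_j(\mu_j,b_j)$ and $\bigcup_j(a_j,\mu_j)$. Under $w^+$, the label $a_j$ has the same losses as $\mu_j$. Under $w^-$, so does $b_j$. Add the regret to the first pruning under $w^+$ and the regret to the second under $w^-$. A trial in branch $j$ with announced probability $p$ contributes, in expectation,

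$$\mathbf E\int_{\mu_j}^p(\theta-\mu_j)(w^++w^-)\,d\theta=\tfrac12\,\mathbf E(\tilde p-\mu_j)^2,$$

where $\tilde p$ is $p$ clipped to $[1/4,3/4]$.

The van Trees inequality [6] applies to a smooth prior density that vanishes at its endpoints and has Fisher information $I_0$. It says that every estimator from $i$ independent observations, each of Fisher information at most $I$, has mean squared error at least $1/(iI+I_0)$. Here $I=16/3$, and the other branches are independent of $\mu_j$. So the expected sum of the two regrets is at least

$$\frac k2\sum_{i=0}^{T/k-1}\frac1{16i/3+16\pi^2k^2}\ge\frac{3k}{32}\ln\Big(1+\frac T{30k^3}\Big).$$

For some realization, one of the two regrets is at least half of this. ∎

The bound in (ii) is $\Omega(k\ln(1+T))$ for $T\ge k^4$. For $T=k^3$ it is $\Omega(T^{1/3})$ against only two rules, as stated in the introduction.
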